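\documentclass[10pt]{scrartcl}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{notation}[definition]{Notation}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Warping Identification and Alignment under Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two time series have dynamic time warping (dtw) distance zero exactly when their condensed forms agree. Noise makes condensation ineffective, and above a fixed noise level optimal warping paths can miss the true alignment by a constant fraction of the length. This article determines what can still be recovered. We consider two expansions of length $n$ of a random template, with arbitrary unknown runs of bounded length, observed in Gaussian noise of level $\sigma$. We prove that warping identity can be decided with vanishing error if and only if $\sigma=o(n^{1/12})$, and that the minimax alignment error has order $\min\{\sigma^8,\sigma^2\sqrt n,n\}$. Both rates are attained in near-linear time. In particular, the alignment error stays bounded at every fixed noise level. For independent template elements, boundedness persists even if the warps are chosen with knowledge of the template.
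\end{abstract}

\bigskip
\begin{small}
\fbox{\parbox{0.95\textwidth}{\tableofcontents}}
\end{small}
\clearpage

\section{Introduction}

Dynamic time warping is used to answer two questions about a pair of time series: whether they show the same pattern at different speeds, and which of their elements correspond to each other \cite{Kruskal1983,Sakoe1978}. For exact data, Jain \cite{Jain2018} settled both questions. Having dtw-distance zero is an equivalence relation, each class consists of the expansions of one condensed form, and the dtw-distance of condensed forms is a warping-invariant semi-metric.

This construction needs exact replicates. A time series observed with continuous noise has none, so condensation leaves it unchanged. The warping classes still exist, but they are hidden. This raises the question of how much noise the identity of indiscernibles survives, and whether dynamic time warping is the right way to recover it.

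Existing statistical results do not cover this situation. Curve registration assumes smooth curves, so that dense sampling allows the noise to be averaged out \cite{Kneip1992,Wang1997}. The minimax results in \cite{Bigot2013,Collier2012} concern shifts of smooth curves. Trace reconstruction aligns rough random sequences \cite{Holden2019}, but uses independent insertions and deletions at known rates, which locate every element up to order $\sqrt n$ in advance. Here the signal varies from one element to the next, and an element can be displaced by order $n$.

\medskip

We determine the optimal rates for both questions when nothing is known about the warps except a bound on their run lengths. The contributions are as follows.

\bigskip

\noindent
\emph{1. We show that dynamic time warping breaks down at a fixed noise level.}

There are warps for which, with high probability, every optimal warping path has an error of order $n$. The semi-metric of \cite{Jain2018} has the same paths on noisy data.

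\bigskip

\noindent
\emph{2. We determine the noise level at which warping identity becomes undecidable.}

The critical level is $n^{1/12}$, compared with $n^{1/4}$ for known warps. A linear-time test succeeds below this level. Above it, no test is better than guessing. The lower bound applies to every dissimilarity measure, whether designed or learned.

\bigskip

\noindent
\emph{3. We determine the minimax alignment error up to constant factors.}

The error has order $\min\{\sigma^8,\sigma^2\sqrt n,n\}$ and is attained in time $O(n\log n)$. For fixed $\sigma$ it does not grow with the length.

\bigskip

\noindent
\emph{4. We extend the algorithms to warps that depend on the signal.}

This version uses only estimates of warping-invariant quantities. It tolerates noise $o(n^{1/28})$ and has alignment error $O(\sigma^{16})$. We do not prove that these two exponents are optimal.

\bigskip

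Several ingredients have precedents. Quadratic variation was used to estimate time deformations of Gaussian processes by Perrin \cite{Perrin1999}; see also \cite{Clerc2003}. Sums of powers of increments belong to the warping invariants of Diehl, Ebrahimi-Fard, and Tapia \cite{Diehl2020}. Testing an alignment by correlating block sums is an idea of Holden, Pemantle, Peres, and Zhai \cite{Holden2019}, and coarse-to-fine search is familiar from FastDTW \cite{Salvador2007}. Lower bounds through intersections of two random paths appear in the path detection problem of Arias-Castro et al.~\cite{AriasCastro2008}. The additional difficulty in our lower bound is that each time series already carries a large amount of information about its own warp.

Section \ref{sec:results} introduces the model and explains the results. Section \ref{sec:peculiarities} treats the failure of dynamic time warping. Section \ref{sec:theory} proves the main theorems, and Section \ref{sec:conclusion} lists what remains open.

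\section{Results}\label{sec:results}

This section defines the two statistical problems and outlines their solution.

\subsection{The DTW-Distance and Warping Identification}

Let $[n]=\{1,\ldots,n\}$. A \emph{warping path} for $z,z'\in\R^n$ leads from $(1,1)$ to $(n,n)$ by steps $(1,0)$, $(0,1)$, and $(1,1)$. Its cost is the sum of $(z_s-z'_t)^2$ over its points $(s,t)$. A path of least cost is \emph{optimal}, and the square root of this cost is the \emph{dtw-distance} $\delta(z,z')$.

A \emph{warping function} is a non-decreasing surjection $\phi:[n]\to[m]$. Its fibers are called \emph{runs}, and $x\circ\phi=(x_{\phi(1)},\ldots,x_{\phi(n)})$ is an \emph{expansion} of $x\in\R^m$. Two time series have dtw-distance zero if and only if they are expansions of a common time series \cite{Jain2018}. They are then called \emph{warping identical}.

\subsection{Noisy Expansions}

Fix an integer $K\ge2$ and a noise level $\sigma\geq1$. We observe
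\begin{equation}\label{eq:model}
z_t=x_{\phi(t)}+\sigma\xi_t,\qquad z'_t=y_{\psi(t)}+\sigma\xi'_t,\qquad t\in[n].
\end{equation}
Here $x\in\R^m$ is a random \emph{template}, and either $y=x$ or $y$ is an independent copy of $x$. The warping functions $\phi,\psi:[n]\to[m]$ have runs of length at most $K$. The variables $\xi_t,\xi'_t$ are standard normal and independent of each other and of $(x,y,\phi,\psi)$. Smaller noise levels reduce to $\sigma=1$ by adding noise.

A sequence is \emph{$d$-dependent} if its parts before and after any gap of $d$ elements are independent.

\begin{definition}
A template is \emph{regular} if it is centered and $K$-dependent and satisfies
\[
\E e^{x_i^2/K^2}\le2,\qquad \E x_ix_j\ge0,\qquad \E x_i^2\ge 1/K,\qquad \E(x_{i+1}-x_i)^2\ge1/K
\]
for all admissible $i,j$.
\end{definition}

Standard Gaussian white noise is regular. Regular templates need not be Gaussian or stationary. We distinguish two settings.
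\begin{enumerate}
\itemsep0em
\item \emph{Fixed warps.} The template is regular, and $\phi,\psi$ are arbitrary but deterministic.
\item \emph{Signal-dependent warps.} The elements of the template are independent with a fixed sub-Gaussian law whose support has at least three points. The warps are arbitrary measurable functions of $(x,y)$.
\end{enumerate}
A procedure knows $n,\sigma,K$ and may randomize. In the second setting its constants may also depend on the law of an element.

A \emph{test} decides whether $y=x$ or $y$ is independent of $x$. Its \emph{error} is the sum of the two error probabilities. An \emph{alignment} is a map $\pi:[n]\to[n]$ computed from $(z,z')$ in the case $y=x$. Its \emph{loss} is the mean displacement
\[
L(\pi)=\frac1n\sum_{t=1}^n\bigl|\psi(\pi(t))-\phi(t)\bigr|.
\]
We write $\mathcal E(n,\sigma)$ for the minimax error and $\mathcal R(n,\sigma)$ for the minimax expected loss with fixed warps. In both cases the worst case is taken over $m$, the law of the template, and the warps.

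\subsection{Approach and Results}

Replicating an element does not change the sum of squared increments of a time series. The cumulative sum is therefore a \emph{clock} that shows the same value at corresponding positions of $x\circ\phi$ and $x\circ\psi$. Unlike the condensed form, this clock is easy to estimate without bias. Over $\ell$ time steps the estimate has error of order $\sigma^2\sqrt\ell$.

We cut both time series into $N$ cells of clock length $D$ and correlate the cell sums. Corresponding cells overlap if $\sigma^2\sqrt{ND}\ll D$. Their sums have correlation of order $\sigma^{-2}$, which is visible if $N\gg\sigma^4$. Both conditions can be met once $D\gg\sigma^8$ and $ND\gg\sigma^{12}$. The main results say that these are the true limits.

\paragraph*{Theorem \ref{thm:test}:} \emph{There is a constant $C=C(K)$ such that}
\[
1-C\left(n/\sigma^{12}\right)^{1/6}\;\le\;\mathcal E(n,\sigma)\;\le\;C\sigma^{12}/n .
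\]

\paragraph*{Theorem \ref{thm:align}:} \emph{If $n$ and $\sigma$ exceed an absolute constant, then up to factors that depend only on $K$,}
\[
\mathcal R(n,\sigma)\asymp\min\left\{\sigma^8,\;\sigma^2\sqrt n,\;n\right\}.
\]

\medskip

Thus there are three regimes. For $n\le\sigma^4$, ignoring the data is rate-optimal. For $\sigma^4\le n\le\sigma^{12}$, comparing the clocks is rate-optimal. For $n\ge\sigma^{12}$, the correlation between the two time series stops the error from growing.

Cell sums are not warping-invariant, so a signal-dependent warp can manipulate them. Sums of cubed increments are invariant, at the price of a larger variance. They give the third result.

\paragraph*{Theorem \ref{thm:dependent}:} \emph{For signal-dependent warps there is a test with error $O(\sigma^{28}/n)$ and an alignment with expected loss $O(\min\{\sigma^{16},\sigma^2\sqrt n,n\})$.}

\section{Peculiarities of the DTW-Distance under Noise}\label{sec:peculiarities}

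The observations in \eqref{eq:model} almost surely have no equal neighbors. Hence the following result also applies to the semi-metric of \cite{Jain2018}. We say that $\pi$ \emph{follows} a warping path if every point $(t,\pi(t))$ lies on the path.

\begin{proposition}\label{prop:dtw}
There are constants $K,\sigma_0,c>0$ with the following property. Let $\sigma\ge\sigma_0$, let $n$ be a multiple of $K+1$, and let $y=x$ be standard Gaussian white noise. For suitable fixed warps, with probability tending to one as $n\to\infty$, every alignment that follows an optimal warping path has loss at least $cn$.
\end{proposition}

\begin{proof}
Write $n=(K+1)h$ and $m=2h$. The first $h$ runs of $\phi$ have length $K$ and the others have length one. For $\psi$ the order is reversed. All estimates below hold with probability tending to one. In particular, $\|x\circ\phi\|$ and $\|x\circ\psi\|$ are at most $2\sqrt n$.

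We first construct a cheap path. In each consecutive $3\times3$ block on the diagonal, choose either the diagonal or the path $(1,1),(1,2),(2,3),(3,3)$, whichever is cheaper for $(\xi,\xi')$. The diagonal has expected cost $6$. The other path is strictly cheaper near $\xi=(0,1,1)$, $\xi'=(0,0,1)$. So the expected cost of a block is $6-3c_0$ for an absolute constant $c_0>0$. Every element is used at most twice. The law of large numbers and the triangle inequality give
\begin{equation}\label{eq:cheap}
\delta(z,z')\le\bigl(\sigma\sqrt{2-c_0/2}+6\bigr)\sqrt n .
\end{equation}

Now suppose that a path contains a point $(s,t)$ with $s\ge n-3h$ and $t\le3h$. Up to this point, it matches the first $n-3h$ elements of $z$ with at most $3h$ elements of $z'$. After this point, it matches the last $n-3h$ elements of $z'$ with at most $3h+1$ elements of $z$. Each of the two costs is at least the squared distance of the respective segment from the step functions with at most $3h+1$ pieces.

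These step functions lie in at most $(en/3h)^{3h}$ subspaces of dimension at most $3h+1$. By the ch-square tail bound $\P(\chi^2_k\ge2k+3u)\le e^{-u}$ and a union bound, the projection of a standard normal vector on each subspace has squared norm $O(h\log K)$. Hence the path costs at least
\[
2n\bigl(\sigma\sqrt{1-\eta}-2\bigr)^2,\qquad \eta=O(\log K/K).
\]
Choose $K\geq4$ with $2\eta<c_0/2$, and then $\sigma_0$ large. By \eqref{eq:cheap}, the path is not optimal.

Therefore $\pi(s)>3h$ for $n-3h\le s\le n-h$. For these $s$ we have $\phi(s)\le h$ and $\psi(\pi(s))\ge h+2h/K$. Thus $L(\pi)\ge4h^2/(Kn)$.
\end{proof}

A warping path can gain order $\sigma^2$ per step by fitting the noise, but only order one by following the signal. The procedures of the next section avoid this by comparing only boundedly many candidates at each scale.

\section{Identification and Alignment of Noisy Expansions}\label{sec:theory}

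Sections \ref{subsec:clock} and \ref{subsec:scores} study the clock and the correlation of cell sums. Section \ref{subsec:algorithms} derives the algorithms for both settings. Sections \ref{subsec:prior} and \ref{subsec:second} construct and analyze a distribution of warps that is hard for every procedure. Section \ref{subsec:rates} combines the results.

\begin{notation}
The letters $c,C$ denote positive constants that may change between occurrences. They depend only on $K$ and, for signal-dependent warps, on the law of an element. We write $\|\cdot\|_p$ for the $L^p$-norm of a random variable. We set $r=1$ for fixed warps and $r=3$ for signal-dependent warps, and put $\Delta=\sigma^{4r+4}$.
\end{notation}

\subsection{The Clock}\label{subsec:clock}

We repeatedly use a standard moment bound. If $\omega_1,\ldots,\omega_\ell$ are centered and $d$-dependent and $p\ge2$, then
\begin{equation}\label{eq:moment}
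\Bigl\|\max_{k\le\ell}\bigl|\omega_1+\cdots+\omega_k\bigr|\Bigr\|_p\le C_{p,d}\Bigl(\sum_{s}\|\omega_s\|_p^2\Bigr)^{1/2}.
\end{equation}
It follows by splitting the indices into residue classes modulo $d+1$ and applying the inequalities of Doob and Marcinkiewicz--Zygmund.

Next we split the noise by a standard device \cite{Nemirovski2000}. Draw a new standard normal vector $\zeta$ and put $z^\pm=z\pm\sigma\zeta$. The time series $z^+$ and $z^-$ have the same signal and independent noise of variance $2\sigma^2$. We treat $z'$ in the same way. Throughout, primed symbols refer to the second time series.

Define
\[
q(i)=\sum_{l<i}\E(x_{l+1}-x_l)^2,\qquad \tau(t)=q(\phi(t)),\qquad
\hat\tau(t)=\sum_{s<t}\bigl((z^+_{s+1}-z^+_s)^2-4\sigma^2\bigr).
\]
We call $\tau$ the \emph{clock} and $\hat\tau$ the \emph{empirical clock}. The increments of $q$ lie in $[1/K,C]$, so
\begin{equation}\label{eq:bilip}
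c|s-t|-C\le|\tau(s)-\tau(t)|\le C|s-t| .
\end{equation}
Moreover, $\tau(t)=\tau'(t')$ if and only if $\phi(t)=\psi(t')$.

\begin{lemma}\label{lem:clock}
Let $I\subseteq[m]$ be a deterministic interval. The oscillation of $\hat\tau-\tau$ on $\phi^{-1}(I)$ has $L^{16}$-norm at most $C\sigma^2\sqrt{|I|}$.
\end{lemma}

\begin{proof}
Let $Q(i)=\sum_{l<i}(x_{l+1}-x_l)^2$. Given $(x,y)$, the mean of $\hat\tau(t)$ is $Q(\phi(t))$. The centered summands are $1$-dependent, with conditional $L^{16}$-norms at most $C\sigma^2(1+|x_{\phi(s+1)}-x_{\phi(s)}|)$. At most $K|I|$ summands are involved, and each template increment occurs once. By \eqref{eq:moment}, the oscillation of $\hat\tau-Q\circ\phi$ has conditional norm at most
\[
C\sigma^2\Bigl(|I|+\sum_{l,\,l+1\in I}(x_{l+1}-x_l)^2\Bigr)^{1/2}.
\]
This variable has $L^{16}$-norm at most $C\sigma^2\sqrt{|I|}$. A second application of \eqref{eq:moment} bounds the oscillation of $Q-q$ on $I$ by $C\sqrt{|I|}$ in $L^{16}$.
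\end{proof}

\subsection{Scores}\label{subsec:scores}

Define the \emph{markers}
\[
v_s=z^-_s\quad(r=1),\qquad\quad v_s=(z^-_{s+1}-z^-_s)^3-12\sigma^2(z^-_{s+1}-z^-_s)\quad(r=3).
\]
Their noiseless counterparts are $\eta_i=|\phi^{-1}(i)|\,x_i$ for $r=1$ and $\eta_i=(x_{i+1}-x_i)^3$ for $r=3$. Let $U(i)=\sum_{l<i}\eta_l$. Given $(x,y)$, the mean of $\sum_{s<t}v_s$ equals $U(\phi(t))$ for $r=3$, and lies between $U(\phi(t))$ and $U(\phi(t)+1)$ for $r=1$. In both settings $\eta$ is centered and $(K+1)$-dependent, with bounded moments of every order.

\begin{lemma}\label{lem:overlap}
If $y=x$, then for all deterministic index intervals $I,I'$,
\[
\E\Bigl[\sum_{i\in I}\eta_i\sum_{i\in I'}\eta'_i\Bigr]\ge c\,|I\cap I'|-C .
\]
\end{lemma}

\begin{proof}
For $r=1$ all covariances are non-negative and $\E\eta_i\eta'_i\ge1/K$. For $r=3$ we may center the template. Let $\mu=\E x_1^2$, $g(a)=a^3+3\mu a$, and $h(a,b)=(a^2-\mu)b-a(b^2-\mu)$. Then
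\[
\eta_i=\eta_i'=g(x_{i+1})-g(x_i)+3h(x_i,x_{i+1}).
\]
The variables $h(x_i,x_{i+1})$ are uncorrelated. Their variance is
\[
v=2\bigl(\operatorname{Var}(x_1^2)\operatorname{Var}(x_1)-\operatorname{Cov}(x_1^2,x_1)^2\bigr),
\]
which is positive because $a\mapsto a^2$ is not affine on three points. Thus $\eta$ is stationary and $1$-dependent with asymptotic variance $9v$. The expectation in the lemma is therefore $9v|I\cap I'|+O(1)$.
\end{proof}

For a scale $D\ge1$ let $N=N(D)=\lceil D^{r/(r+1)}\rceil$. Given a time $t$, put $t_0=t$ and
\[
t_k=\min\{s\ge t:\hat\tau(s)-\hat\tau(t)\ge kD\},\qquad Y_k=\sum_{t_{k-1}\le s<t_k}v_s,\qquad k\in[N],
\]
where $\min\emptyset=n$. Define $Y'_k$ likewise from a time $t'$ of the second time series. The \emph{score} of $(t,t')$ is
\[
S_D(t,t')=\sum_{k=1}^NY_kY'_k .
\]
The pair $(t,t')$ is \emph{near} if $y=x$ and $|\tau(t)-\tau'(t')|\le D/2$. It is \emph{far} if $y$ is independent of $x$ or $|\tau(t)-\tau'(t')|\ge2D$.

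\begin{lemma}\label{lem:score}
There is a constant $\beta>0$ with the following property. Let $A\ge1$, and let $i\in[m]$ satisfy $q(m)-q(i)\ge(N+A+3)D$. Let $t,t'$ be times, possibly depending on $(x,y)$, such that $\tau(t)$ and $\tau'(t')$ are within $AD$ of $q(i)$. Then, except with probability $C_A(\Delta/D)^2$, we have $S_D(t,t')>\beta ND$ if the pair is near, and $S_D(t,t')<\beta ND$ if it is far.
\end{lemma}

\begin{proof}
We fix a small $\varepsilon\in(0,1/6)$ at the end. Constants may depend on $A$, and depend on $\varepsilon$ only where indicated. We may assume that $D/\Delta$ exceeds a large constant $C_\varepsilon$, since otherwise the claim is trivial. Put
\[
p=\Bigl(\sigma^2\sqrt{N/D}+\sigma^{2r}/\sqrt N\Bigr)^{16}.
\]
Both terms in the bracket are at most $C(\Delta/D)^{1/(2r+2)}$, so $p\le C(\Delta/D)^2$.

\medskip\noindent
\emph{Cell boundaries.} Apply Lemma \ref{lem:clock} to the $O(ND)$ indices $l$ with $-AD\le q(l)-q(i)\le(N+A+2)D$. Except with probability $C_\varepsilon p$, both clock errors oscillate by at most $\varepsilon D$ on the corresponding runs. Call this event $\mathcal G$. On $\mathcal G$ we have $|\tau(t_k)-\tau(t)-kD|\le2\varepsilon D$ for all $k$.

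Round $\tau(t)$ down to a multiple $\alpha$ of $\varepsilon D$, and let $i_k$ be the least index with $q(i_k)\ge\alpha+kD$. On $\mathcal G$ we have $|\phi(t_k)-i_k|<C_1\varepsilon D-1$ for a constant $C_1$. Put
\[
X_k=U(i_k)-U(i_{k-1}),\qquad \rho_k=\max_{|l-i_k|\le C_1\varepsilon D}|U(l)-U(i_k)| ,
\]
and define the primed quantities likewise. Let $\mu_k$ be the conditional mean of $Y_k$ given $\mathcal F=(x,y,z^+,z'^+)$. On $\mathcal G$,
\begin{equation}\label{eq:boundary}
|\mu_k-X_k|\le\rho_{k-1}+\rho_k .
\end{equation}

\medskip\noindent
\emph{Signal.} There are at most $C_\varepsilon$ possible pairs $(\alpha,\alpha')$. By a union bound we may treat the pair as deterministic. Then $\|X_k\|_{32}\le C\sqrt D$ and $\|\rho_k\|_{32}\le C\sqrt{\varepsilon D}$ by \eqref{eq:moment}. The sequences $X_kX_k'$, $X_k^2$, $X_k'^2$, $\rho_k^2$, $\rho_k'^2$ have bounded dependence range. By \eqref{eq:moment} and Markov's inequality, their sums are within $\varepsilon ND$ of their means, except with probability $C_\varepsilon N^{-8}\le C_\varepsilon p$. In that case \eqref{eq:boundary} and the Cauchy--Schwarz inequality give, on $\mathcal G$,
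\[
\Bigl|\sum_k\mu_k\mu'_k-\sum_k\E X_kX'_k\Bigr|\le C\sqrt\varepsilon\,ND .
\]
For a near pair, $|\alpha-\alpha'|\le2D/3$. Lemma \ref{lem:overlap} then gives $\E X_kX'_k\ge2\beta D$, where $\beta>0$ depends on neither $A$ nor $\varepsilon$. For a far pair, either the templates are independent or $|\alpha-\alpha'|\ge3D/2$. In both cases $\E X_kX'_k=0$.

\medskip\noindent
\emph{Noise.} Let $G_k=Y_k-\mu_k$. Given $\mathcal F$, the markers of the two time series are independent of each other. Within one time series, the centered markers are $1$-dependent with conditional $L^{16}$-norms at most $C\sigma^r(1+|x_{\phi(s+1)}-x_{\phi(s)}|^2)$. On $\mathcal G$, the terms
\[
Y_kY'_k-\mu_k\mu'_k=G_kG'_k+G_k\mu'_k+\mu_kG'_k
\]
are therefore conditionally centered and $1$-dependent.

On $\mathcal G$, both $k$-th cells lie over a deterministic interval $I_k$ of $O(D)$ template indices. By \eqref{eq:moment}, the $k$-th term has conditional $L^{16}$-norm at most $C\sigma^{2r}W_k$. Here $W_k$ is the sum of $D$, the fourth powers of the increments of $x$ and $y$ in $I_k$, and the squared oscillations of $U$ and $U'$ on $I_k$. Since $\|W_k\|_{16}\le CD$, another application of \eqref{eq:moment} yields
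\[
\Bigl\|\ind_{\mathcal G}\Bigl(S_D(t,t')-\sum_k\mu_k\mu'_k\Bigr)\Bigr\|_{16}\le C\sigma^{2r}D\sqrt N .
\]
This variable exceeds $\varepsilon ND$ in absolute value with probability at most $C_\varepsilon p$. Choosing $\varepsilon$ with $C\sqrt\varepsilon+\varepsilon<\beta$ completes the proof.
\end{proof}

\subsection{Algorithms}\label{subsec:algorithms}

Running times count arithmetic operations and draws of normal variables.

\begin{proposition}\label{prop:upper}
For all $\sigma\ge1$ the following hold.
\begin{enumerate}
\itemsep0em
\item There is a test with running time $O(n)$ and error at most $C\sigma^{8r+4}/n$.
\item There is a non-decreasing alignment with running time $O(n\log n)$ and expected loss at most $C\min\{\Delta,\sigma^2\sqrt n,n\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume that $n$ is large. Let $D_j=2^j$, and let $D_*=D_{j_*}$ be the largest scale with $N(D_*)D_*\le c_1n$ for a sufficiently small constant $c_1$. Then $D_*\asymp n^{(r+1)/(2r+1)}$.

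\medskip\noindent
1. Declare $y=x$ if $S_{D_*}(1,1)>\beta N(D_*)D_*$. Lemma \ref{lem:score} applies with $i=1$, because $q(m)\ge cn$. The error is at most
\[
C\min\{1,(\Delta/D_*)^2\}\le C\sigma^{8r+4}/n .
\]

\noindent
2. Define the \emph{anchors} $b_j(t)=1+D_j\lfloor(t-1)/D_j\rfloor$. With constants $c_2\le1\le A_0$ specified below, compute $\pi(t)$ for $t\le(n+1)/2$ as follows.
\begin{enumerate}
\itemsep0em
\item[(a)] Let $\pi_{j_*}$ minimize $|\hat\tau'(s)-\hat\tau(b_{j_*}(t))|$ over $s\in[n]$.
\item[(b)] For $j=j_*-1,\ldots,0$, let $\pi_j$ maximize $S_{D_j}(b_j(t),s)$ over all $s$ in the grid $[n]\cap(1+\lceil c_2D_j\rceil\Z)$ with $|s-\pi_{j+1}|\le3A_0D_j$.
\item[(c)] Put $\pi(t)=\pi_0$.
\end{enumerate}
For the remaining $t$, apply the same procedure to the reversed time series. Finally, sort the values of $\pi$. Sorting does not increase the loss, because $\phi$ and $\psi$ are non-decreasing.

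The value $\pi_j$ depends on $t$ only through $b_j(t)$. So scale $j$ needs $O(n/D_j)$ scores. With prefix sums and a range-maximum tree, a score takes time $O(N(D_j)\log n)$. Since $N(D_j)/D_j$ decreases geometrically, the total time is $O(n\log n)$.

To bound the loss, fix $i\in[m]$ with $q(m)-q(i)\ge cn$. For small $c$ this covers every $i=\phi(t)$ with $t\le(n+1)/2$. Fix also $l\in[K]$, and let $t$ be the $l$-th time in $\phi^{-1}(i)$, or the last one if the run is shorter. Let $t^*$ be the first time in $\psi^{-1}(i)$. There are at most $Kn$ pairs $(i,l)$, so it suffices to bound $\E|\pi_0-t^*|$.

By \eqref{eq:bilip}, we can choose $A_0$ such that
\begin{equation}\label{eq:notfar}
|\tau'(s)-\tau(b_j(t))|<2D_j\quad\Longrightarrow\quad|s-t^*|\le A_0D_j .
\end{equation}
Choose $c_2$ so small that the grid at scale $j$ contains a point $s_j$ for which $(b_j(t),s_j)$ is near. Let $\mathcal B_j$ be the event that the conclusion of Lemma \ref{lem:score} fails for $(b_j(t),s)$ at some grid point $s$ within $5A_0D_j$ of $t^*$. There are boundedly many such points, and the lemma applies if $c_1$ is small. Hence
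\[
\P(\mathcal B_j)\le C\min\{1,(\Delta/D_j)^2\}.
\]

Suppose that $|\pi_{j+1}-t^*|\le A_0D_{j+1}$ and that $\mathcal B_j$ does not occur. Then $s_j$ is a candidate in step (b), and all candidates are within $5A_0D_j$ of $t^*$. So the maximizer is not far, and \eqref{eq:notfar} gives $|\pi_j-t^*|\le A_0D_j$.

Let $e$ be the largest absolute error of the two empirical clocks. Lemma \ref{lem:clock} gives $\|e\|_{16}\le C\sigma^2\sqrt n$. Step (a) ensures $|\tau'(\pi_{j_*})-\tau(b_{j_*}(t))|\le4e$, which starts the induction if $e<D_*/2$. After a first failure at scale $j$, the remaining steps move the estimate by $O(D_j)$ in total. Therefore
\[
|\pi_0-t^*|\le Ce\,\ind\{e\ge D_*/2\}+C+C\sum_{j<j_*}D_j\ind_{\mathcal B_j}.
\]
Let $k=2r+2$. The first term has expectation at most
\[
C\min\{\|e\|_k,\ \|e\|_k^k/D_*^{k-1}\}\le C\min\{\sigma^2\sqrt n,\Delta\}.
\]
The other terms have expectation at most $C\min\{\Delta,D_*\}$, and $\min\{\Delta,D_*\}\le\Delta^{1/k}D_*^{1-1/k}\le C\sigma^2\sqrt n$. Finally, the loss never exceeds $n$.
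\end{proof}

\subsection{Random Warps that Hide from the Clock}\label{subsec:prior}

From now on the template is standard Gaussian white noise, runs have length one or two, and all constants are absolute. Fix an even integer $B\ge2$ and an integer $J\ge1$, and put
\[
\theta=\sigma^{-4},\qquad\gamma=\theta\,(B+\sqrt J).
\]
We assume $\gamma\le\gamma_0$ for a sufficiently small constant $\gamma_0$. In particular, $\sigma$ is large, $\theta B\le1$, and $JB\le\sigma^{12}$.

\medskip\noindent
\emph{The warps.} Consider time series of length $2JB$. Divide time into $2J$ \emph{blocks} of length $B$, and each block into $B/2$ \emph{sites} of two consecutive times. Let $s_1,\ldots,s_J$ be independent and uniform on $\{0,\ldots,B/2\}$, and set $s_{2J+1-j}=B/2-s_j$. In block $j$, each of the last $s_j$ sites is one run of length two, and all other runs have length one. This defines a warping function $\phi=\phi_s$ onto $[m]$, where $m=3JB/2$ does not depend on $s$. Blocks $j$ and $2J+1-j$ form \emph{group} $j$. Let $\psi$ be any fixed warping function onto $[m]$ with runs of length at most two.

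\medskip\noindent
\emph{The likelihood ratio.} We make the problem easier by replacing $z'$ with two noisy observations of every $y_i$. Their sum is sufficient. We denote it by $u_i$ after scaling it to variance one. Let $w=z/\sigma$, and let $w_k\in\R^2$ be its part in site $k$. We write $\P_1$ and $\P_0$ for the laws of $(s,w,u)$ when $y=x$ and when $y$ is independent of $x$. They have the same $(s,w)$-marginal. Under $\P_0$, the vector $u$ is standard normal and independent of $(s,w)$.

Given $s$, let $k(i)$ be the site of run $i$, and let $a_i$ be the sum of $z$ over this run, scaled to variance one. The $a_i$ are independent standard normal, and $|a_i|\le|w_{k(i)}|$. Under $\P_1$, the variables $a_i$ and $u_i$ have correlation $\varrho_i\le2/\sigma^2$. Differences within runs are independent of $(a,u)$. So the likelihood ratio of the observations is
\[
\Lambda=\sum_s\P(s\mid w)\,\Lambda_s,\qquad \Lambda_s=\prod_i\kappa_{\varrho_i}(a_i,u_i),
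\]
where
\[
\kappa_\varrho(a,u)=\frac1{\sqrt{1-\varrho^2}}\exp\frac{2\varrho au-\varrho^2(a^2+u^2)}{2(1-\varrho^2)} .
\]

Given $w$, draw $\tilde s$ independently of $s$ from $\P(\cdot\mid w)$. A tilde marks quantities computed from $\tilde s$. For standard normal $u$ we have $\E\,\kappa_\varrho(a,u)\kappa_{\tilde\varrho}(\tilde a,u)=\kappa_{\varrho\tilde\varrho}(a,\tilde a)$. Put $\theta_i=\varrho_i\tilde\varrho_i\le4\theta$ and
\[
\Omega=\bigl\{|w_k|^2\le\sigma\text{ for all }k\bigr\},\qquad
M(s,\tilde s)=\E\Bigl[\ind_\Omega\prod_i\kappa_{\theta_i}(a_i,\tilde a_i)\Bigm|s,\tilde s\Bigr].
\]
Then $\P(\Omega^c)\le JBe^{-\sigma/4}\le\theta$. For every set $F$ of values of $s$,
\begin{equation}\label{eq:restricted}
\E_0\Bigl[\ind_\Omega\Bigl(\sum_{s\in F}\P(s\mid w)\Lambda_s\Bigr)^2\Bigr]=\E\bigl[M\,\ind\{s,\tilde s\in F\}\bigr].
\end{equation}

Let $p_v$ be the density of $w$ on group $j$ given $s_j=v$. Define the \emph{offsets}
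\[
O_j=\phi(jB)-\tilde\phi(jB)=\sum_{l\le j}(\tilde s_l-s_l),\qquad O_0=0 .
\]
They satisfy $O_{2J-j}=O_j$.

\begin{lemma}\label{lem:posterior}
\begin{enumerate}
\itemsep0em
\item Given $(s,\tilde s)$, the groups of $w$ are independent, and the law of $w$ is invariant under changing the sign of any $w_k$. The law of group $j$ has a density of $L^2$-norm at most $C$ relative to each of $p_{s_j}$ and $p_{\tilde s_j}$.
\item The sequence $O_0,\ldots,O_J$ is a random walk, and $\P(O_j=o)\le C/(B\sqrt j)$ for all $j\in[J]$ and $o\in\Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
The groups are independent under the joint law of $(s,\tilde s,w)$. Let $\bar p$ be the average of the $p_v$. The joint density of one group is $(B/2+1)^{-2}\,p_vp_{\tilde v}/\bar p$.

Use the normalized sum and difference in each site as coordinates. Every $p_v$ is then a product of $2B$ centered normal densities with variances in $[1,1+2\sigma^{-2}]$. This gives the invariance under sign changes. For one coordinate with precisions $\lambda_l$ and fixed exponents $\alpha_l$ that sum to one, the product of the corresponding powers of the densities has integral
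\[
\Bigl(\prod_l\lambda_l^{\alpha_l}\Big/\sum_l\alpha_l\lambda_l\Bigr)^{1/2}=1+O(\theta),
\]
because the terms of first order in $\lambda_l-1$ cancel. Since $\theta B\le1$, we obtain
\[
\int\sqrt{p_vp_{\tilde v}}\ge c,\qquad\int p_v\,p_{\tilde v}^2\,p_{v'}^{-2}\le C
\]
for all $v,\tilde v,v'$. The first bound and the Cauchy--Schwarz inequality give $\int p_vp_{\tilde v}/\bar p\ge c$. The second bound and Jensen's inequality give $\int p_v(p_{\tilde v}/\bar p)^2\le C$. This proves the first assertion.

The same bounds show that every value of $(s_j,\tilde s_j)$ has probability of order $B^{-2}$. Hence the steps $\tilde s_j-s_j$, which are independent and identically distributed, have atoms of size at most $C/B$. Each of the events $\pm(\tilde s_j-s_j)\ge B/4$ has probability at least $c$. So every interval of length $B/4$ contains a step with probability at most $1-c$. By the Kolmogorov--Rogozin inequality \cite{Rogozin1961}, such an interval contains a sum of $j$ steps with probability at most $C/\sqrt j$. For $j\ge2$ we conclude
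\[
\P(O_j=o)\le (C/B)\,\P(|O_{j-1}-o|\le B/2)\le C/(B\sqrt j).\qedhere
\]
\end{proof}

\subsection{The Second Moment}\label{subsec:second}

Conditioning on $(s,\tilde s)$ can change the law of each group by a constant amount, and there can be order $\theta^{-2}$ groups. We must therefore show that a group costs only $O(\theta^2)$ when the two warps are far apart there.

We use Finner's inequality \cite{Finner1992}. If $F_\alpha\ge0$ are functions of independent random variables, and each variable enters at most $d$ of the functions, then
\begin{equation}\label{eq:finner}
\E\prod_\alpha F_\alpha\le\prod_\alpha\bigl(\E F_\alpha^d\bigr)^{1/d}.
\end{equation}

\begin{lemma}\label{lem:signs}
Consider a graph of maximum degree at most four with real edge weights $b_e$, and independent uniform signs $\epsilon_k$ at its vertices. For $0<\theta\le1$,
\[
\log\E\exp\sum_{e=\{k,l\}}b_e\epsilon_k\epsilon_l\le\frac{1+\theta}2\sum_eb_e^2+\frac C\theta\sum_eb_e^4 .
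\]
\end{lemma}

\begin{proof}
Order the vertices and put $H_k=\sum_{l<k}b_{\{k,l\}}\epsilon_l$. Let $p=1+\theta$ and $p'=p/\theta$ be conjugate exponents. Successive conditioning gives $\E\exp\sum_k(p\epsilon_kH_k-p^2H_k^2/2)\le1$. By H\"older's inequality, the left-hand side of the claim is at most
\[
\frac1{p'}\log\E\exp\Bigl(\frac{pp'}2\sum_kH_k^2\Bigr).
\]
The sum $\sum_kH_k^2$ equals $\sum_eb_e^2$ plus cross terms $2b_eb_{e'}\epsilon_l\epsilon_{l'}$ with adjacent edges $e,e'$ and $l\ne l'$. Each sign enters boundedly many cross terms. By \eqref{eq:finner} and $\cosh x\le e^{x^2/2}$, they contribute at most $Cp'\sum_eb_e^4$ to the last display.
\end{proof}

\begin{lemma}\label{lem:M}
Let $V(o)=\theta\,\ind\{|o|\le B\}+\theta B\,\ind\{|o|\le1\}$. Then
\[
\log M(s,\tilde s)\le C\theta^2J+C\sum_{j=0}^JV(O_j).
\]
\end{lemma}

\begin{proof}
Fix $(s,\tilde s)$. All expectations are conditional on this pair.

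\medskip\noindent
\emph{Averaging over signs.} With $h_i=\theta_i/(1-\theta_i^2)$ we have
\begin{equation}\label{eq:kappa}
\log\kappa_{\theta_i}(a_i,\tilde a_i)\le h_ia_i\tilde a_i-\tfrac12\theta_i^2(a_i^2+\tilde a_i^2-1)+\theta_i^4 .
\end{equation}
Call a site $k$ \emph{shared} if $k(i)=\tilde k(i)=k$ for some $i$. For such an index $i$, the right-hand side is at most $C\theta(1+|w_k|^2)$.

Every other index $i$ defines an edge $\{k(i),\tilde k(i)\}$ between two sites. The resulting graph has maximum degree at most four. We identify an edge $e$ with the set of its indices. Since $k$ and $\tilde k$ are non-decreasing, all indices of $e$ have the same ordered pair $(k(i),\tilde k(i))$. Hence there are at most two of them.

Both $\Omega$ and the law of $w$ are invariant under sign changes of sites. We may therefore average over these signs and apply Lemma \ref{lem:signs} with $b_e=\sum_{i\in e}h_ia_i\tilde a_i$. The leading part of $b_e^2/2$ combines with the middle terms of \eqref{eq:kappa} to give
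\[
T_e=\frac12\sum_{i,i'\in e}\theta_i\theta_{i'}\,(a_ia_{i'}-\ind_{i=i'})(\tilde a_i\tilde a_{i'}-\ind_{i=i'}).
\]
The remaining terms add up to at most $C\theta^3\sum_k(1+|w_k|^8)$. Consequently,
\begin{equation}\label{eq:local}
M\le\E\Bigl[\ind_\Omega\exp\Bigl(\sum_{j,j'}T_{jj'}+\sum_jR_j+\sum_jR_j'\Bigr)\Bigr].
\end{equation}
Here $T_{jj'}$ is the sum of $T_e$ over the edges with $k(i)$ in group $j$ and $\tilde k(i)$ in group $j'$, and
\[
R_j=C\theta^3\sum_{k\text{ in group }j}(1+|w_k|^8),\qquad
R_j'=C\theta\sum_{\text{shared }k\text{ in group }j}(1+|w_k|^2).
\]

\medskip\noindent
\emph{Local terms.} A block covers between $B/2$ and $B$ consecutive template indices. So it shares indices with at most three blocks of the other warp. Each group therefore enters at most a constant number $d$ of the non-empty terms in \eqref{eq:local}. We apply \eqref{eq:finner}, keeping for each term the part of the indicator $\ind_\Omega$ that concerns its own groups.

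On $\Omega$ we have $R_j\le C\theta^2B\le C\theta$ and $|T_{jj'}|\le C\theta^2B\sigma^2\le C\sigma^{-2}$. Let $Y$ be one of these terms. Then $|dY|\le1$ on its part of $\Omega$. Since $e^x\le1+x+x^2$ for $|x|\le1$ and $1+x+x^2$ is always positive, $Y$ contributes at most $|\E Y|+d\,\E Y^2$ to $\log M$.

By Lemma \ref{lem:posterior} and the Cauchy--Schwarz inequality, all fixed moments of $|w_k|$ are bounded. Hence
\[
\|R_j\|_2\le C\theta^3B\le C\theta^2,\qquad\|T_{jj'}\|_2\le C\theta^2B\le C\theta .
\]
So $R_j$ contributes $O(\theta^2)$, and $T_{jj}$ contributes $O(\theta)$.

For $j\ne j'$ the mean of $T_{jj'}$ is much smaller. Consider the functions $a_ia_{i'}-\ind_{i=i'}$, where $i\le i'$ range over the runs of $\phi$ in group $j$. They are orthogonal in $L^2(p_{s_j})$ and have norm $1$ or $\sqrt2$. By Bessel's inequality and Lemma \ref{lem:posterior}, the squares of their expectations sum to at most $C$. The same holds for the functions $\tilde a_i\tilde a_{i'}-\ind_{i=i'}$ in group $j'$. The two groups are independent, so the Cauchy--Schwarz inequality gives $|\E T_{jj'}|\le C\theta^2$. Thus $T_{jj'}$ contributes $O(\theta^2)$.

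Finally, let $\nu_j\le B$ be the number of shared sites in group $j$. Since $\theta\nu_j\le1$ and $\theta$ is small, Lemma \ref{lem:posterior} and H\"older's inequality give
\[
\E e^{dR_j'}-1\le C\,\|dR_j'\|_{L^4(p_{s_j})}\,\|e^{dR_j'}\|_{L^4(p_{s_j})}\le C\theta\nu_j .
\]
Altogether,
\begin{equation}\label{eq:count}
\log M\le C\theta^2J+C\theta\,\#\{j:T_{jj}\text{ is non-empty}\}+C\theta\sum_j\nu_j .
\end{equation}

\medskip\noindent
\emph{Counting.} Suppose that $T_{jj}$ is non-empty. Then some template index lies in group $j$ under both warps. If it lies in the same block $l$, then $|O_l|\le B$. Otherwise its two block numbers add up to $2J+1$. Both block numbers are non-decreasing in the index, so the second case occurs for at most one group. Its cost is covered by $V(O_0)$.

At a shared site $k$ we have $|\phi(2k)-\tilde\phi(2k)|\le1$. Within block $l$, this difference first equals $O_{l-1}$, then moves monotonically by one per site, and finally equals $O_l$. So the number of shared sites in the block is at most
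\[
3\cdot\ind\{|O_l|\le B\}+B\,\ind\{|O_{l-1}|\le1\}+B\,\ind\{|O_l|\le1\}.
\]
Inserting both counts into \eqref{eq:count} and using $O_{2J-l}=O_l$ proves the lemma.
\end{proof}

\begin{proposition}\label{prop:lower}
Suppose that $\gamma\le\gamma_0$.
\begin{enumerate}
\itemsep0em
\item The laws of $(w,u)$ under $\P_0$ and $\P_1$ have total variation distance at most $C\sqrt\gamma$.
\item Let $J\ge2$, and let $t$ lie in a block $j$ with $\lfloor J/2\rfloor<j\le J$. For every estimator $\hat\imath$ and every integer $h\ge1$,
\[
\P_1\bigl(|\hat\imath-\phi(t)|\le h\bigr)\le\theta+C\bigl(h/(B\sqrt J)\bigr)^{1/4}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
We first bound $\E M^2$. Lemma \ref{lem:posterior} gives
\[
\sup_o\,\E\sum_{j=0}^JV(o+O_j)\le C\theta(B+\sqrt J)=C\gamma .
\]
We now use the argument of Khas'minskii \cite{Khasminskii1959}. Since $V\le2\gamma$ and $\theta^2J\le\gamma^2$, Lemma \ref{lem:M} implies $M^2\le e^{C\gamma^2}\prod_j(1+CV(O_j))$. Expand the product. By the Markov property, the terms with $l$ factors $V$ have total expectation at most $(C\gamma)^l$. Hence $\E M^2\le1+C\gamma$, and so $\E M\le1+C\gamma$.

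\medskip\noindent
1. We have $\E_0[\Lambda\mid w]=1$. By \eqref{eq:restricted}, $\E_0[\ind_\Omega(\Lambda-1)^2]=\E M-\P(\Omega)\le C\gamma$. Therefore
\[
\tfrac12\E_0|\Lambda-1|\le\P(\Omega^c)+C\sqrt\gamma\le C\sqrt\gamma .
\]

\noindent
2. Partition $\Z$ into intervals $I_l$ of $h$ integers. Let $Z_l$ be the sum of $\P(s\mid w)\Lambda_s$ over all $s$ with $\phi_s(t)\in I_l$. The integers within $h$ of $\hat\imath$ meet at most three intervals. By \eqref{eq:restricted} and the Cauchy--Schwarz inequality,
\begin{align*}
\P_1\bigl(\Omega,\ |\hat\imath-\phi(t)|\le h\bigr)
&\le3\,\E_0\bigl[\ind_\Omega\max_lZ_l\bigr]
\le3\Bigl(\sum_l\E_0[\ind_\Omega Z_l^2]\Bigr)^{1/2}\\
&\le3\Bigl(\E M^2\cdot\P\bigl(|\phi(t)-\tilde\phi(t)|<h\bigr)\Bigr)^{1/4}.
\end{align*}
The difference $\phi(t)-\tilde\phi(t)$ is the sum of $O_{j-1}$ and an independent variable, and $j-1\ge J/3$. By Lemma \ref{lem:posterior}, the last probability is at most $Ch/(B\sqrt J)$.
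\end{proof}

\subsection{Optimal Rates}\label{subsec:rates}

The random warp of Section \ref{subsec:prior} is independent of the templates. Averaging over it therefore gives lower bounds for the worst case over fixed warps.

\begin{theorem}\label{thm:test}
For all $n\geq1$ and $\sigma\ge1$,
\[
1-C\left(n/\sigma^{12}\right)^{1/6}\le\mathcal E(n,\sigma)\le C\sigma^{12}/n .
\]
Moreover, along any sequence of pairs $(n,\sigma)$ with $n\to\infty$, we have $\mathcal E(n,\sigma)\to0$ if and only if $\sigma=o(n^{1/12})$.
\end{theorem}

\begin{proof}
The upper bound is Prop.~\ref{prop:upper} with $r=1$.

For the lower bound we may assume that $n/\sigma^{12}$ is small. Let $B=2\lceil n^{1/3}\rceil$ and $J=\lfloor n/(2B)\rfloor$. Then $\gamma\le C(n/\sigma^{12})^{1/3}\le\gamma_0$. Use the construction of Section \ref{subsec:prior} on the first $2JB$ times if $J\geq1$. On the remaining times, of which there are fewer than $2B$, use new template elements with runs of length one in both time series. This remainder is independent of the first part. Its $\chi^2$-divergence is at most $(1-\theta)^{-2B}-1\le C\gamma$. By Prop.~\ref{prop:lower}, the two hypotheses have total variation distance at most $C\sqrt\gamma$. The error of every test is at least one minus this distance.

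It remains to show that the error is bounded away from zero if $n\le A\sigma^{12}$ for a constant $A$ and $n$ is large. Split time into $l=O(A+1)$ segments so short that each has total variation distance at most $1/2$, and use independent constructions on them. The two product laws have common mass at least $2^{-l}$. So every test has error at least $2^{-l}$.
\end{proof}

\begin{theorem}\label{thm:align}
There is an absolute constant $n_0$ such that for all $n,\sigma\ge n_0$,
\[
c\min\{\sigma^8,\sigma^2\sqrt n,n\}\le\mathcal R(n,\sigma)\le C\min\{\sigma^8,\sigma^2\sqrt n,n\}.
\]
The upper bound holds for all $\sigma\ge1$ and is attained in time $O(n\log n)$.
\end{theorem}

\begin{proof}
The upper bound is Prop.~\ref{prop:upper} with $r=1$.

For the lower bound, let $B$ be the largest even integer not exceeding $\min\{\gamma_0\sigma^4/2,\,n/4\}$, and let $J=\lfloor\min\{n/(2B),\,\gamma_0^2\sigma^8/4\}\rfloor$. Then $J\ge2$, $\gamma\le\gamma_0$, and
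\[
B\sqrt J\asymp\min\{\sigma^8,\sigma^2\sqrt n,n\}.
\]
Concatenate $\lfloor n/(2JB)\rfloor$ independent copies of the construction, and fill the remaining times with runs of length one. The copies cover at least half of all times. In each copy, Prop.~\ref{prop:lower} applies to at least a quarter of the times $t$, and the other copies carry no information about $\phi(t)$.

Since $\psi$ is fixed, $\psi(\pi(t))$ is an estimator of $\phi(t)$. Take $h=\lfloor cB\sqrt J\rfloor$ with a small constant $c$. Then $h\geq1$ if $n_0$ is large. For each of at least $n/8$ times, the displacement exceeds $h$ with probability at least $1/2$. Hence the expected loss is at least $h/16$.
\end{proof}

\begin{theorem}\label{thm:dependent}
Let $\sigma\geq1$. For signal-dependent warps, there is a test with running time $O(n)$ and error at most $C\sigma^{28}/n$. There is an alignment with running time $O(n\log n)$ and expected loss at most $C\min\{\sigma^{16},\sigma^2\sqrt n,n\}$.
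\end{theorem}

\begin{proof}
This is Prop.~\ref{prop:upper} with $r=3$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Noise prevents the computation of condensed forms, but it does not prevent the estimation of their invariants. One invariant, the quadratic variation, yields a clock with which warping identity can be decided up to the optimal noise level $n^{1/12}$. The same clock yields alignments of minimax order in near-linear time. Their error is bounded at fixed noise levels at which the error of optimal warping paths is proportional to the length.

Three questions remain open. The first is whether the exponents $16$ and $28$ for signal-dependent warps are optimal. The second is how the rates change if the covariance of the noise is only approximately known, since the clock relies on white noise of known variance. The third is to find the rates for templates with long-range dependence. We have not optimized the constants or evaluated the algorithms on data.

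\end{document}
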